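\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}
\title[Bayesian ruin minimization]{Bayesian ruin minimization by investment and reinsurance can lock in a wrong model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer minimizes its ruin probability by investment and proportional reinsurance while it learns the joint law of claims and stock market crashes. Claims and controls are bounded, the interest rate is zero, and the prior lives on a compact family of models that contains the truth. The data do not depend on the actions and the posterior is consistent. We show that optimal strategies can nevertheless follow a wrong model forever. Under uniqueness and non-degeneracy conditions they converge on survival, in time average, to the strategy of the model that minimizes the relative entropy rate plus $V$ times the adjustment coefficient. Here $V$ is the growth rate of the surplus under that very strategy. If the family can be perturbed smoothly from the truth towards more risk, this model is never the true one. The limit can be random, with any finite number of possible values. For an insurer in independent markets who suspects that large claims trigger crashes, we find an explicit threshold above which the suspicion governs its strategy permanently, provided the control constraints do not bind. The probability of the trigger cancels out of this threshold.
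\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Risk Theory, Stochastic Control, Ruin Probability, Bayesian Learning, Dependence Modeling, Lock-in}

\section{Introduction}

An insurer does not know the distribution of its claims, and it knows even less about the link between large claims and the stock market. B\"auerle and Leimcke \cite{BL} proposed a model in which the claim size distribution is learned and a claim above a threshold makes the stock drop. For exponential utility and a fixed horizon they compare the Bayesian strategy with strategies under complete information. They also observe numerically that a trigger of probability $e^{-10}$ per claim lowers the optimal investment by about a third. Thus a risk can weigh heavily on decisions and hardly appear in the data. If such a risk does not exist, does the insurer ever stop guarding against it? More generally, does an optimal Bayesian strategy approach the strategy for the true model?

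These questions call for an infinite horizon, and we study them for the ruin probability. With known parameters this problem goes back to \cite{HP,S02}. For light-tailed claims a constant strategy gives the best exponential decay rate \cite{GGS}, and the optimal strategy converges to this constant as the capital grows, see \cite{HS} and \cite[Ch.~4]{S08}. Investment and reinsurance with learning \cite{LB,BL20} or with common shocks between the two markets \cite{CCC} has mostly been treated for utility at a fixed date. In \cite{BG} it is shown that a Bayesian investor with power utility acts on an extreme drift when the horizon tends to infinity and the amount of data stays fixed. Here the amount of data tends to infinity.

Our first contribution is to determine where optimal strategies end up. At time $t$ a model $\vt$ has posterior weight of order $e^{-tD(\vt)}$, where $D$ is a relative entropy rate. Its minimal ruin probability is of order $e^{-R(\vt)X_t}$, where $R$ is the optimal adjustment coefficient and $X_t$ the surplus. If $X_t\approx vt$, the danger of ruin therefore comes from the minimizer $\vt_v$ of $D+vR$. This trade-off is known for uncontrolled processes from Ganesh, Green, O'Connell and Pitts \cite{GGOP} and from \cite{GO}; see \cite{HPZ} for recent work on data-driven capital buffers. Under control there is a feedback, because the model determines the strategy and the strategy determines $v$. This leads to the equation
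\begin{equation}\label{intro}
v=d\big(\hat u(\vt_v)\big),
\end{equation}
where $\hat u(\vt)$ is the best constant strategy in model $\vt$ and $d$ is the true drift. Suppose that the solutions of \eqref{intro}, together with the $v$ for which $\vt_v$ is not unique, contain no interval. We prove that $X_t/t$ then converges almost surely on survival. If the minimizer is unique at the limit $V$, then $V$ solves \eqref{intro} and the strategy converges to $\hat u(\vt_V)$ in time average (Theorem~\ref{main}). Stable solutions are attained for suitable initial data, and for all initial data if a minimal stock holding is imposed (Theorem~\ref{trap}).

Our second contribution is the comparison with complete information. The model $\vt_V$ is strictly more dangerous than the truth whenever the family admits a smooth perturbation towards more risk (Theorem~\ref{incons}). For the crash mechanism of \cite{BL}, with an unknown triggering probability and non-binding constraints, we find when a dependence that does not exist is acted upon forever (Theorem~\ref{phantom}). We also construct examples in which each of $m$ candidate models is adopted for good with positive probability (Theorem~\ref{many}). Failures of optimal learning are familiar when actions influence the data \cite{Ro,EK,KKY} or when the model is misspecified \cite{EP}. There the beliefs remain wrong. Here they converge to the truth exponentially fast.

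Exponential rates say nothing about the action taken at a given time, so the main work is a ratio limit theorem for the Bayesian value function. We first remove all models far from $\vt_v$ at a relative cost $o(1)$. For this we adapt the Prod rule of online learning \cite{CMS}, in the form that protects a benchmark \cite{EKMW,SNL}. We then use a Liouville argument which builds on the idea of \cite{HS}. The last step is a crossing argument as for generalized urns \cite{HLS}.

In contrast to \cite{BL} we assume bounded claims and zero interest, while the family of models need not be finite. We do not prove that the minimal ruin probability is attained. Our results hold for a class of nearly optimal strategies which is never empty and contains every optimal one. If several models tie at $V$, we do not identify the limiting strategy.

Section~\ref{sec:model} describes the model and Section~\ref{sec:learn} the learning. The limit theorems are stated in Section~\ref{sec:sol} and applied in Section~\ref{sec:comp}. The appendix contains the auxiliary results and the longer proofs.

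\section{The Investment and Reinsurance Model}\label{sec:model}

\subsection{The claims and the financial market}
Claims arrive at the jump times $T_i$ of a Poisson process $N$ with known intensity $\lambda>0$. At $T_i$ a claim $Y_i$ occurs and the stock loses the fraction $Z_i$ of its value. The pairs $(Y_i,Z_i)$ are i.i.d., independent of $N$, with values in $E=(0,\bar y]\times[0,1)$, where $\bar y<\infty$. We write $\Psi=(T_i,Y_i,Z_i)_{i\ge1}$. The bond price is constant and the stock price satisfies
\[
dP_t=P_{t-}\Big(\mu\,dt+\sigma\,dW_t-\int_E z\,\Psi(dt,d(y,z))\Big),
\]
where $\sigma>0$ and $W$ is a Brownian motion independent of $\Psi$. In \cite{BL} one has $Z_i>0$ exactly when $Y_i$ exceeds a threshold $L$. We work on the canonical space of $(W,\Psi)$ with its right-continuous filtration $(\G_t)$, which is the information of the insurer.

\subsection{The strategies}
A \emph{strategy} is a predictable process $u=(\xi,b)$ with values in a compact rectangle $U=[\underline\xi,\overline\xi]\times[0,1]$. Here $\xi$ is the amount held in the stock and $b$ is the retention level. The premium rate net of reinsurance is $c_1b-c_0$ with $0<c_0<c_1$. For $u\in U$ put
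\[
c(u)=\mu\xi+c_1b-c_0,\qquad \ell_u(y,z)=by+\xi z,
\]
and fix $B$ with $|\ell_u|\le B$ for all $u$. The surplus is $X_t=x+S_t$, where
\[
S_t=S^u_t=\int_0^tc(u_s)\,ds+\sigma\int_0^t\xi_s\,dW_s-\sum_{T_i\le t}\ell_{u_{T_i}}(Y_i,Z_i).
\]
The time of ruin is $\tau=\inf\{t\ge0:X_t<0\}$.

\subsection{The optimization problem}
The law $F_\vt$ of $(Y_i,Z_i)$ depends on an unknown $\vt\in\Theta$ with prior $\pi$. We write $\Pp_\vt$ for the law of $(W,\Psi)$ and $\Pp^\pi=\int\Pp_\vt\,\pi(d\vt)$. The true parameter is $\vt_*\in\Theta$, and a subscript $*$ refers to it. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\Theta$ is a compact metric space and $\pi$ has full support. The laws $F_\vt$ are distinct. They have uniformly bounded densities $f_\vt(y,z)$ with respect to a probability measure $\nu$, and these are continuous in $\vt$.
\item[(A2)] For every $\vt$ there is $u\in U$ with $c(u)>\lambda\int\ell_u\,dF_\vt$.
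\item[(A3)] $\int\sup_\vt|\log f_\vt|\,dF_*<\infty$.
\end{itemize}
Note that (A3) allows models in which events occur that are impossible under $F_*$. For a finite measure $q$ on $\Theta$ let
\[
J(x,q;u)=\int\Pp_\vt(\tau<\infty)\,q(d\vt),\qquad \psi(x,q)=\inf_uJ(x,q;u).
\]
Both functions are non-increasing in $x$ and positively homogeneous in $q$. A strategy is \emph{optimal} for $(x,\pi)$ if $J(x,\pi;u)=\psi(x,\pi)$.

\section{Learning the Model}\label{sec:learn}

\subsection{Filtering}
Let $\Pp_\nu$ be the law under which the marks have distribution $\nu$. For bounded $f\ge0$ put $\Lk^f_t=\prod_{T_i\le t}f(Y_i,Z_i)$. Then $\Lk^\vt_t:=\Lk^{f_\vt}_t$ is the density of $\Pp_\vt$ with respect to $\Pp_\nu$ on $\G_t$, and the posterior is $p_t(d\vt)\propto\Lk^\vt_t\,\pi(d\vt)$. Define
\[
D_n(\vt)=\frac1n\log\frac{\Lk^{\vt_*}_n}{\Lk_n^\vt},\qquad D(\vt)=\lambda\int\log\frac{f_*}{f_\vt}\,dF_*.
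\]
By (A3) and the strong law of large numbers in $C(\Theta)$,
\begin{equation}\label{ulln}
p_n\propto e^{-nD_n}\pi,\qquad\|D_n-D\|_\infty\to0\qquad\Pp_*\text{-a.s.}
\end{equation}
The function $D$ is continuous and vanishes only at $\vt_*$. Hence the posterior mass outside any neighborhood of $\vt_*$ decays exponentially. By (A3), $\Pp_*$ is absolutely continuous on each $\G_t$ with respect to every $\Pp_\vt$ and to $\Pp^\pi$.

\subsection{The continuation problem}
Let $\rho$ be a stopping time. Given $\G_\rho$, on $\{\rho<\infty\}$, the pair $(W,\Psi)$ starts afresh under each $\Pp_\vt$. The process $u^{(\rho)}=(u_{\rho+t})_{t\ge0}$ with the past frozen is again a strategy. In particular $\Pp^\pi(\tau<\infty\mid\G_n)=J(X_n,p_n;u^{(n)})$ on $\{\tau>n\}$.

\begin{definition}
Let $\eps=(\eps_n)_{n\ge0}$ be a positive sequence tending to zero. A strategy $u$ is \emph{$\eps$-efficient} for $(x,\pi)$ if for every integer $n\ge0$
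\begin{equation}\label{eff}
J(X_n,p_n;u^{(n)})\le(1+\eps_n)\,\psi(X_n-\eps_n,p_n)\qquad\Pp^\pi\text{-a.s. on }\{\tau>n\}.
\end{equation}
It is \emph{efficient} if this holds for some such $\eps$.
\end{definition}

The error is measured in relative terms because the conditional ruin probability itself tends to zero.

\begin{lemma}\label{exist}
For every $\eps$ there is an $\eps$-efficient strategy, and every optimal strategy is $\eps$-efficient.
\end{lemma}

The proof is in the appendix.

\section{The Long-Run Solution}\label{sec:sol}

\subsection{The adjustment coefficient}
For bounded $f\ge0$, $u\in U$ and $r\ge0$ let
\[
\Lambda_f(u,r)=-rc(u)+\tfrac12r^2\sigma^2\xi^2+\lambda\int\big(e^{r\ell_u}f-1\big)\,d\nu,\qquad\Lambda_\vt=\Lambda_{f_\vt}.
\]

\begin{lemma}\label{adj}
For every $\vt$ there is a unique $R(\vt)>0$ with $\min_u\Lambda_\vt(u,R(\vt))=0$. The minimizer $\hat u(\vt)$ is unique, and $R$ and $\hat u$ are continuous. Moreover
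\[
\Lambda_\vt(\hat u(\vt),r)<0\ \text{ for }0<r<R(\vt),\qquad\min_u\Lambda_\vt(u,r)>0\ \text{ for }r>R(\vt),
\]
and $\Lambda_\vt(u,R(\vt))\ge\kappa_\vt|u-\hat u(\vt)|^2$ on $U$ for some $\kappa_\vt>0$.
\end{lemma}

\begin{proof}
The function $r\mapsto\Lambda_\vt(u,r)$ vanishes at $0$ and tends to infinity. It is strictly convex, except for $u=(0,0)$, where it equals $c_0r$. So if it is non-negative at some $r>0$, it is positive beyond. By compactness of $U$ the minimum over $u$ is positive for large $r$, and by (A2) it is negative for small $r>0$. This gives $R(\vt)$ and the signs. The Hessian in $u$ is positive definite because $\sigma>0$ and $Y>0$, which gives uniqueness and the quadratic bound. Continuity follows from these properties and the joint continuity of $\Lambda$.
\end{proof}

\subsection{Candidates for the limit}
Let $d(u)=c(u)-\lambda\int\ell_u\,dF_*$ be the true drift. Write $u_*=\hat u(\vt_*)$ and $d_*=d(u_*)$. Lemma~\ref{adj} shows that $d_*=-\partial_r\Lambda_*(u_*,0)>0$.

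\begin{definition}
For $v\ge0$ let $\Theta(v)$ be the set of minimizers of $D+vR$. We call $v$ \emph{regular} if $\Theta(v)$ is a single point $\vt_v$, and then put $\phi(v)=d(\hat u(\vt_v))$. Further,
\[
\cV=\{v\ge0:\ v\text{ is not regular, or }\phi(v)=v\}.
\]
\end{definition}

The point $0$ is regular with $\phi(0)=d_*>0$, so $0\notin\cV$. If $\Theta$ is finite and the pairs $(D(\vt),R(\vt))$ are distinct, then $\cV$ is finite. The next result carries the passage from exponential rates to actions.

\begin{proposition}\label{local}
Let $v\ge0$ be regular and $\eta>0$. There is $\gamma>0$ with the following property. Suppose that $n,x\ge1/\gamma$, that $|x/n-v|\le\gamma$, and that $q=e^{-n\tilde D}\pi$ with $\tilde D\in C(\Theta)$ and $\|\tilde D-D\|_\infty\le\gamma$. Then every strategy with $J(x,q;u)\le(1+\gamma)\psi(x-\gamma,q)$ satisfies
\[
\E_*\int_0^1|u_t-\hat u(\vt_v)|\,dt\le\eta.
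\]
\end{proposition}

\subsection{Convergence and attainability}
We say that $u$ \emph{settles at} $w\in U$ if $t^{-1}\int_0^t|u_s-w|\,ds\to0$. Proposition~\ref{local} and the two theorems below are proved in the appendix.

\begin{theorem}\label{main}
Assume (A1)--(A3) and let $u$ be $\eps$-efficient for $(x,\pi)$.
\begin{enumerate}
\item For fixed $\eps$ and $\pi$, $\Pp_*(\tau<\infty)\to0$ as $x\to\infty$, uniformly in such $u$.
\item The following holds $\Pp_*$-a.s.\ on $\{\tau=\infty\}$. If $X_t/t$ converges to a regular point $V$, then $V=\phi(V)$ and $u$ settles at $\hat u(\vt_V)$.
\item If $\cV$ contains no interval of positive length, then $X_t/t$ converges to a point of $\cV$, $\Pp_*$-a.s.\ on $\{\tau=\infty\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{trap}
Assume (A1)--(A3). Let $0<v_-<v_+$ be regular with $\phi(v_-)>v_-$ and $\phi(v_+)<v_+$. Let $\Omega(v_-,v_+)$ be the event that $\tau=\infty$ and all limit points of $X_t/t$ lie in $[v_-,v_+]$.
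\begin{enumerate}
\item If $\underline\xi>0$, then $\Pp_*(\Omega(v_-,v_+))>0$ for every $x>0$ and every efficient strategy.
\item Let $U$ be arbitrary and $v\in(v_-,v_+)$. For each $k$ take the capital $kv$, the prior proportional to $e^{-kD}\pi$, and an $\eps$-efficient strategy with $\sup_n\eps_n\le1/k$. Then $\Pp_*(\Omega(v_-,v_+))\to1$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\section{Comparison Results}\label{sec:comp}

\subsection{Comparison with complete information}
If $\Theta=\{\vt_*\}$, then efficient strategies settle at $u_*$ on survival by Theorem~\ref{main}. We now ask whether this remains true under learning. It is convenient to write $\Lambda_\vt(u,r)=c_0r+\Gamma_\vt(ru)$ with
\[
\Gamma_\vt(a)=-\mu a_1-c_1a_2+\tfrac12\sigma^2a_1^2+\lambda\int(e^{a_1z+a_2y}-1)\,dF_\vt,\qquad a\in\R^2.
\]
If $\hat u(\vt)$ is an interior point of $U$, then $R(\vt)\hat u(\vt)$ is the global minimizer of the strictly convex function $\Gamma_\vt$, and
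\begin{equation}\label{Rmin}
R(\vt)=-\frac1{c_0}\min_{a\in\R^2}\Gamma_\vt(a).
\end{equation}

\begin{theorem}\label{incons}
Assume (A1)--(A3).
\begin{enumerate}
\item If $d_*$ is regular and $\hat u(\vt_{d_*})\ne u_*$, then every efficient strategy satisfies $\Pp_*(\tau=\infty,\ u\text{ settles at }u_*)=0$.
\item Suppose that for small $s>0$ the family contains laws $F_{\vt(s)}$ with $F_*$-density $1+sh+o(s)$, uniformly on $E$, where $h$ is bounded and $\int h\,e^{R_*\ell_{u_*}}dF_*>0$. Then $R(\vt)<R_*$ for every $v>0$ and every $\vt\in\Theta(v)$.
\item If the $F_\vt$ form a convex set of equivalent laws and all $\hat u(\vt)$ are interior points of $U$, then every $v$ is regular.
\item If the hypotheses of (b) and (c) hold, no model has crashes and $\mu\ne0$, then the conclusion of (a) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $u$ settles at $u_*$, then $X_t/t\to d_*$ by the strong law for martingales. By Theorem~\ref{main}(b), $u$ then also settles at $\hat u(\vt_{d_*})$, which is impossible.

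(b) We have $D(\vt(s))=O(s^2)$, and therefore $\vt(s)\to\vt_*$. With $r_s=R(\vt(s))$ and $w_s=\hat u(\vt(s))$,
\[
0=\Lambda_*(w_s,r_s)+\lambda s\Big(\int h\,e^{R_*\ell_{u_*}}dF_*+o(1)\Big).
\]
Thus $\Lambda_*(w_s,r_s)<0$ for small $s$, and so $r_s<R_*$. Since $\Lambda_*(w_s,R_*)\ge0$, we also have $\Lambda_*(w_s,r_s)\ge-C(R_*-r_s)$. Hence $R_*-r_s\ge\kappa s$ for some $\kappa>0$. It follows that $\min(D+vR)<vR_*$, and $D\ge0$ gives the claim.

(c) As functions of the law, $R$ is convex by \eqref{Rmin} and $D$ is strictly convex.

(d) Without crashes the first component of $\hat u(\vt)$ is $\mu/(\sigma^2R(\vt))$. So (b) and (c) imply the hypothesis of (a).
\end{proof}

For instance, let the claim law be a mixture of two distinct, stochastically ordered laws, and let the true weight be an interior point of a compact interval $\Theta\subset(0,1)$. If there are no crashes, $\mu\ne0$ and the constraints do not bind, then (d) applies to every prior with full support.

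Certainty equivalent rules do converge to $u_*$. They pay for this with an exponential factor, as the next result shows. Its proof is in the appendix.

\begin{proposition}\label{plug}
Suppose in addition that the densities $f_\vt$ are bounded away from zero and that $\hat u(\vt^\circ)\ne u_*$ for some $\vt^\circ\in\Theta(d_*)$. Let $u_t=\bar u(p_{t-})$, where $\bar u$ is measurable and $\bar u(p)\to u_*$ as $p\to\delta_{\vt_*}$ weakly. Then
\[
\liminf_{n\to\infty}\frac1n\log\frac{J(X_n,p_n;u^{(n)})}{\psi(X_n,p_n)}>0\qquad\Pp_*\text{-a.s. on }\{\tau=\infty\}.
\]
\end{proposition}

\subsection{Comparison with independent financial and insurance risks}
Let the law $F$ of the claim size $Y$ be known, and fix $L$ with $\bar F(L)=\Pp(Y>L)>0$. In model $\vt\in\Theta=[0,\bar\vt]$, where $0<\bar\vt<1$, a claim above $L$ triggers a crash with probability $\vt$. The crash size is independent of the claim and has a known law on $(0,1)$ with moment generating function $M_Z$. The value $\vt=1$ would be the mechanism of \cite{BL}. In truth the markets are independent, that is, $\vt_*=0$. Conditions (A1) and (A3) hold with $\nu=F_{1/2}$ for every prior with full support.

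\begin{theorem}\label{phantom}
Assume (A2) and $\mu>0$, and let all $\hat u(\vt)$ be interior points of $U$. Let $\alpha>0$ solve $\lambda\E[Ye^{\alpha Y}]=c_1$ and put
\[
\chi=\big(M_Z(\mu/\sigma^2)-1\big)\,\E\big[e^{\alpha Y}\mid Y>L\big].
\]
\begin{enumerate}
\item If $\chi>c_0/d_*$, then $\Pp_*$-a.s.\ on survival every efficient strategy settles at $\hat u(\vt_\infty)$ for some $\vt_\infty>0$. If also $\lambda\alpha^2\E[Y^2]\ge\mu^2/\sigma^2$, then $\hat u(\vt_\infty)\ne u_*$.
\item If $\chi<c_0/d_*$, then Theorem~\ref{trap} applies to all $v_-<d_*<v_+$ close to $d_*$, and efficient strategies settle at $u_*$ almost surely on $\Omega(v_-,v_+)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $D(\vt)=-\lambda\bar F(L)\log(1-\vt)$ and
\[
\Gamma_\vt(a)=\Gamma_0(a)+\omega\,(M_Z(a_1)-1),\qquad\omega=\lambda\vt\,\E[e^{a_2Y};Y>L].
\]
Since $D$ is strictly convex and $R$ is convex by \eqref{Rmin}, every $v$ is regular. By the implicit function theorem, $R$ and $\hat u$ are analytic on $[0,\bar\vt]$. The minimizer of $\Gamma_0$ is $a^*=(\mu/\sigma^2,\alpha)$, so that
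\[
D'(0)=\lambda\bar F(L),\qquad R'(0)=-\lambda\bar F(L)\,\chi/c_0.
\]
Hence $\vt_v=0$ if and only if $v\le c_0/\chi$. Each $v\in\cV$ equals $d(\hat u(\vt_v))$, where $\vt_v$ is an endpoint of $\Theta$ or a zero of the analytic function $D'+d(\hat u)R'$. In both cases (a) and (b) this function does not vanish at $0$. So $\cV$ is finite and Theorem~\ref{main}(c) applies.

In case (b) we have $\vt_v=0$ and $\phi(v)=d_*$ near $d_*$, which proves the claim. In case (a), $\vt_V=0$ would give $V=d_*>c_0/\chi$, a contradiction. So $\vt_\infty=\vt_V>0$.

Finally suppose that $\hat u(\vt)=u_*$ for $\vt=\vt_\infty$. Since $\vt\in\Theta(V)$ and $D(\vt)>0$, we have $R(\vt)=sR_*$ with $0<s<1$. The minimizer of $\Gamma_\vt$ is then $a=sa^*$. The first order condition in $a_1$ reads $\omega M_Z'(a_1)=(1-s)\mu$. By strict convexity of $M_Z$,
\[
\omega(M_Z(a_1)-1)<\omega a_1M_Z'(a_1)=s(1-s)\mu^2/\sigma^2.
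\]
On the other hand \eqref{Rmin} gives $\Gamma_\vt(sa^*)=s\Gamma_0(a^*)$. The function $t\mapsto\Gamma_0(ta^*)$ vanishes at $0$ and has second derivative at least $\mu^2/\sigma^2+\lambda\alpha^2\E[Y^2]$ on $[0,1]$. Therefore
\[
\omega(M_Z(a_1)-1)=s\Gamma_0(a^*)-\Gamma_0(sa^*)\ge\tfrac12s(1-s)\big(\mu^2/\sigma^2+\lambda\alpha^2\E[Y^2]\big).
\]
The two bounds are incompatible if $\lambda\alpha^2\E[Y^2]\ge\mu^2/\sigma^2$.
\end{proof}

The evidence against the dependence and its influence on $R$ both carry the factor $\bar F(L)$, which cancels. Moreover $\chi$ is non-decreasing in $L$, while $c_0/d_*$ does not depend on $L$. A rarer trigger thus makes case (a) easier to meet.

For an illustration take the data of \cite{BL}: $\mu=0.3$, $\sigma=0.4$, $\lambda=10$, $c_1=350$, $L=100$, uniform crash sizes and exponential claims with mean $10$, here capped at $\bar y$. The constraints do not bind if $\underline\xi<0<\overline\xi$ and $c_0$ is small. For large $\bar y$ one finds $\alpha\approx0.0465$, $\chi\approx382$ and $c_0/d_*\approx1.8$, as well as $\lambda\alpha^2\E[Y^2]\approx4.3$ and $\mu^2/\sigma^2\approx0.56$. Both conditions in (a) hold by a wide margin.

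\subsection{Case of several limits}
An insurer who acts on a more dangerous claim law may hold more stock. Its capital then grows faster, which in turn favors the dangerous model. This feedback can make the limit random.

\begin{theorem}\label{many}
For every $m\ge2$ there is a model satisfying (A1)--(A3), with $\underline\xi>0$, $\Theta=\{1,\dots,m\}$ and distinct $\hat u(1),\dots,\hat u(m)$, that has the following property. For every prior with full support, every $x>0$ and every $j$, each efficient strategy survives and settles at $\hat u(j)$ with positive $\Pp_*$-probability.
\end{theorem}

\begin{proof}
Let $\mu>0$, $c_1-c_0=3\lambda$ and $Z=0$. Let the true claim law $F_1$ be uniform on $\{1,2,3\}$. For a law $F$ on this set consider the equation
\begin{equation}\label{chord}
\lambda\Big(\int e^{ry}F(dy)-1\Big)=3\lambda r+\frac{\mu^2}{2\sigma^2}.
\end{equation}
Let $R_1$ be its positive root for $F=F_1$. Choose $c_1>3\lambda e^{3R_1}$ and $0<\underline\xi<\mu/(\sigma^2R_1)<\overline\xi$. For $0<r\le R_1$ the function $\Lambda$ is then decreasing in $b$, whatever $F$ is. So if $r\le R_1$ is close to $R_1$ and \eqref{chord} holds, then $F$ satisfies (A2) and has $R=r$ and $\hat u=(\mu/(\sigma^2r),1)$.

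For such $r$ the solutions $F$ of \eqref{chord} form a chord of the probability simplex that passes within $O(R_1-r)$ of $F_1$. The function $D$ tends to infinity at both ends of the chord. Hence it takes on the chord every value in $[C(R_1-r)^2,\infty)$, for a constant $C$.

For small $\delta>0$ put
\[
R_j=R_1-(j-1)\delta,\qquad d_j=\lambda+\frac{\mu^2}{\sigma^2R_j},\qquad v_j=\frac{d_j+d_{j+1}}2,
\]
and $D(1)=0$, $D(j+1)=D(j)+\delta v_j$. Since $D(j)\ge(j-1)\delta\lambda\ge C(R_1-R_j)^2$, there are laws $F_j$ with these values of $R$ and $D$, and $d(\hat u(j))=d_j$. In passing from $j$ to $j+1$, the value of $D+vR$ changes by $\delta(v_j-v)$. So $j$ is the unique minimizer for $v_{j-1}<v<v_j$, where $v_0=0$ and $v_m=\infty$. This interval contains $d_j$, and $\phi=d_j$ on it. Now apply Theorem~\ref{trap}(a) to a small interval around $d_j$, and then Theorem~\ref{main}.
\end{proof}

\section{Appendix}

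\subsection{Auxiliary results}
Controls and marks are bounded. Hence $\sup_{s\le t}|S_s|$ has all exponential moments under $\Pp_\nu$ and $\Pp_\vt$, uniformly in the strategy and in $\vt$. By It\^o's formula,
\begin{equation}\label{mart}
\Lk^f_te^{-rS_t}-\int_0^t\Lk^f_se^{-rS_s}\Lambda_f(u_s,r)\,ds\quad\text{is a }\Pp_\nu\text{-martingale}.
\end{equation}
For $a\le x$ let $\rho_a=\inf\{t:X_t<a\}$. Then $X_{\rho_a}\in[a-B,a]$ on $\{\rho_a<\infty\}$. The first lemma is a variant of the lower bound in \cite{GGS}.

\begin{lemma}\label{lower}
Let $\int f\,d\nu\le1$, $r>0$ and $\kappa:=\min_u\Lambda_f(u,r)>0$. For every strategy and $\rho=\rho_a$,
\[
\E_\nu\big[\Lk^f_\rho e^{-rX_\rho};\rho<\infty\big]\ge e^{-rx}.
\]
In particular $\Pp_\vt(\tau<\infty)\ge e^{-R(\vt)(x+B)}$ for $x\ge0$.
\end{lemma}

\begin{proof}
Put $m(t)=\E_\nu[\Lk_t^fe^{-rX_t};\rho>t]$. By \eqref{mart},
\[
\E_\nu\big[\Lk^f_\rho e^{-rX_\rho};\rho\le t\big]+m(t)\ge e^{-rx}+\kappa\int_0^tm(s)\,ds.
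\]
The left side is at most $e^{-r(a-B)}$, because $\Lk^f$ is a supermartingale. So $m$ is integrable and tends to zero along a sequence $t\to\infty$. This proves the first claim. For the second take $f=f_\vt$, $a=0$ and $r\downarrow R(\vt)$.
\end{proof}

\begin{lemma}\label{safe}
For $0<\eta<\min R$ and $\delta>0$ there is $C<\infty$ such that, for all $x\ge0$, all finite $q$ and all Borel sets $\cN\subset\Theta$,
\[
\psi(x,q)\le\psi(x-\delta,q|_{\cN})+C\int_{\Theta\setminus\cN}e^{-(R(\vt)-\eta)x}\,q(d\vt).
\]
\end{lemma}

\begin{proof}
It suffices to construct, for a given strategy $u$, a strategy $u'$ with $S^{u'}\ge S^u-\delta$ whose ruin probability is at most $Ce^{-(R(\vt)-\eta)x}$ in every model $\vt$.

By Lemma~\ref{adj} and compactness there are $w_1,\dots,w_k\in U$ and $\kappa>0$ such that $\min_i\Lambda_\vt(w_i,R(\vt)-\eta)\le-\kappa$ for all $\vt$. Let $\Delta^i=S^{w_i}-S^u$. Its jumps are bounded by $2B$, and $[\Delta^i]_t\le C_0(t+N_t)$ with $C_0$ independent of $u$. For $0<\beta\le1/(4B)$ and $0<p<1$ put
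\[
K=1-p+\frac pk\sum_i\mathcal E(\beta\Delta^i),\qquad s^i=\frac{p\,\mathcal E(\beta\Delta^i)_-}{kK_-},\qquad u'=u+\sum_is^i(w_i-u),
\]
where $\mathcal E$ is the stochastic exponential. Then $u'$ is a convex combination of $u$ and the $w_i$, hence a strategy. Since $S^u$ is affine in $u$, we have $K=\mathcal E(\beta(S^{u'}-S^u))$. A semimartingale $M$ with $M_0=0$ and jumps at least $-1/2$ satisfies $M-[M]\le\log\mathcal E(M)\le M$. Consequently $\beta(S^{u'}-S^u)\ge\log K$, and
\[
S^{u'}_t\ge S^u_t+\beta^{-1}\log(1-p),\qquad S_t^{u'}\ge\tilde S^i_t-\beta^{-1}\log(k/p),
\]
where $\tilde S^i_t=S_t^{w_i}-\beta C_0(t+N_t)$ is a L\'evy process. For $r=R(\vt)-\eta$ we have $\log\E_\vt e^{-r\tilde S_1^i}=\Lambda_\vt(w_i,r)+O(\beta)$, uniformly in $\vt$. Choose $\beta$ so that the error is at most $\kappa$, and then $p$ so that $\beta^{-1}\log(1-p)\ge-\delta$. For every $\vt$ one of the processes $e^{-r\tilde S^i}$ is a $\Pp_\vt$-supermartingale, and the maximal inequality gives the required bound.
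\end{proof}

Let $q\ne0$ be concentrated on $\cN$ and $g=\psi(\cdot,q)$, which is positive by Lemma~\ref{lower}. Let $\underline{\Lk}$ and $\overline{\Lk}$ be the processes $\Lk^f$ for $\underline f=\inf_\cN f_\vt$ and $\overline f=\sup_\cN f_\vt$. For every strategy, stopping time $\rho$ and $\delta>0$,
\begin{align}
J(x,q;u)&\ge\E_\nu\big[\underline{\Lk}_\rho\,g(X_\rho);\rho<\infty\big],\label{dpl}\\
g(x)&\le\E_\nu\big[\overline{\Lk}_\rho\,g(X_\rho-\delta);\rho<\infty\big]\qquad\text{if }\rho\le\tau.\label{dpu}
\end{align}
For \eqref{dpl} condition on $\G_\rho$ and use $\Lk^\vt\ge\underline{\Lk}$. For \eqref{dpu} follow $u$ until $\rho$, round $X_\rho$ down to the grid $\delta\mathbb Z$, and continue with a strategy that is optimal for this capital and for $q$ up to a factor arbitrarily close to one. Then use $\Lk^\vt\le\overline{\Lk}$.

\begin{lemma}\label{ratio}
Let $q_k\neq0$ be concentrated on balls $\cN_k$ shrinking to $\vt$, let $x_k\to\infty$, and put $R=R(\vt)$. Then
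\[
G_k(s):=\frac{\psi(x_k+s,q_k)}{\psi(x_k,q_k)}\longrightarrow e^{-Rs}\qquad\text{locally uniformly in }s\in\R.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A limit function.} Put $w=\hat u(\vt)$. The envelopes $\underline f_k,\overline f_k$ over $\cN_k$ converge boundedly to $f_\vt$. Let $0<r_-<R<r_+$. For large $k$, Lemma~\ref{adj} gives $\Lambda_{\overline f_k}(w,r_-)<0$ and $\min_u\Lambda_{\underline f_k}(u,r_+)>0$. Start from $x_k+s$ and stop at $\rho_{x_k+a}$, where $a\le s$. From \eqref{dpl} and Lemma~\ref{lower} we get
\begin{equation}\label{kl}
e^{r_+s}G_k(s)\ge\inf_{y\in[a-B,a]}e^{r_+y}G_k(y).
\end{equation}
Under the constant strategy $w$ the process $\overline{\Lk}e^{-r_-X}$ is a supermartingale. So if $x_k+a\ge0$, then \eqref{dpu} gives
\begin{equation}\label{ku}
e^{r_-s}G_k(s)\le\sup_{y\in[a-B,a]}e^{r_-y}G_k(y-\delta).
\end{equation}
Each $G_k$ is non-increasing with $G_k(0)=1$. Taking $s=0$ and $r_+=R+1$ in \eqref{kl}, we find for large $k$ and all $y$
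\begin{equation}\label{dom}
G_k(y)\le e^{(R+1)(\max(-y,0)+B)}.
\end{equation}
By Helly's theorem every subsequence has a further subsequence converging pointwise to a non-increasing $G$. It suffices to show that $H(s)=e^{Rs}G(s)$ is constant. Indeed $H(0)=1$, and monotone functions with a continuous limit converge locally uniformly.

\emph{Step 2: Properties of the limit.} Monotonicity of $G$ means
\begin{equation}\label{mono}
H(s)\ge e^{-R(s'-s)}H(s'),\qquad s\le s'.
\end{equation}
Since $G_k$ is monotone, the extrema in \eqref{kl} and \eqref{ku} can be replaced by extrema over finite grids, at the cost of a factor arbitrarily close to one. Let $k\to\infty$, then $r_\pm\to R$ and $\delta\to0$. With $I_a=[a-B-1,a]$ we obtain
\begin{equation}\label{maxmin}
\inf_{I_a}H\le H(s)\le\sup_{I_a}H,\qquad s\ge a.
\end{equation}
The left inequality at $s=0$ and \eqref{mono} give $H(a)\le e^{R(B+1)}$ for $a\le0$. The right inequality then shows
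\[
H^*:=\sup_\R H=\limsup_{a\to-\infty}H(a)<\infty.
\]
Next use \eqref{dpu} with the strategy $w$, the capital $x_k+s$ and $\rho=t\wedge\tau$. By the exponential moments, the event $\{\tau\le t\}$ contributes at most $Cq_k(\Theta)e^{-(R+2)x_k}$. By Lemma~\ref{lower} this is $o(\psi(x_k,q_k))$. Dominated convergence, based on \eqref{dom}, yields $G(s)\le\E_\vt G(s+S_t-\delta)$ with $S=S^w$. As $\E_\vt e^{-RS_t}=1$, this can be written as
\begin{equation}\label{sub}
\E_\vt\Big[e^{-RS_t}\big(H^*-H(s+S_t-\delta)\big)\Big]\le H^*-e^{-R\delta}H(s).
\end{equation}

\emph{Step 3: The limit is constant.} Every open interval is charged by the law of $S_t$ for some $t$. This is clear if $w$ has a non-zero investment. Otherwise $\Lambda_\vt(w,R)=0$ forces a positive retention and $c(w)>0$, so that $S$ is a compound Poisson process with negative jumps and positive drift, and the assertion holds again.

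Choose $a_i\to-\infty$ with $H(a_i)\to H^*$ and take $s=a_i$, $\delta=1/i$ in \eqref{sub}. The integrand is non-negative, so $\sup_{a_i+O}H\to H^*$ for every open interval $O$. Using finitely many short intervals and \eqref{mono}, we deduce $\inf_{I_{a_i}}H\to H^*$. Now \eqref{maxmin} gives $H\ge H^*$ everywhere.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{exist}]
The posterior has the form $h\pi$ with $0\le h\in C(\Theta)$. The maps $h\mapsto J(x',h\pi;u)$ are $1$-Lipschitz and $C(\Theta)$ is separable. So for fixed $x'$ one countable set of strategies yields $\psi(x',h\pi)$ for all $h$. Round $X_n$ down to $x'\in\eps_n\mathbb Z$ and pick the first strategy in this set with $J(x',p_n;\cdot)\le(1+\eps_n)\psi(x',p_n)$. It exists because $\psi>0$, and the choice is $\G_n$-measurable.

For a strategy $u$ let $\mathcal T_nu$ be obtained by switching to this continuation at time $n$ on the event where $\tau>n$ and \eqref{eff} fails. Write $\Pi_n(u)=\Pp^\pi(\tau<\infty\mid\G_n)$. Then $\mathcal T_nu$ satisfies \eqref{eff} at time $n$, and $\Pi_n(\mathcal T_nu)\le\Pi_n(u)$ with strict inequality on that event. For optimal $u$ the event is therefore null.

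Now start from any strategy $u^{-1}$ and let $u^n=\mathcal T_nu^{n-1}$. The sequence stabilizes on bounded time intervals and defines a strategy $u$. For $k\ge n$ the tower property gives $\Pi_n(u^k)\le\Pi_n(u^n)$. Under $u$ we thus have $\Pp^\pi(\tau<k\mid\G_n)\le\Pi_n(u^n)$. Letting $k\to\infty$ proves \eqref{eff}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
Put $\vt=\vt_v$. Take data $(n_k,x_k,q_k,u^k)$ satisfying the hypotheses with $\gamma=1/k$. It suffices to show that $\E_*\int_0^1|u^k_t-\hat u(\vt)|\,dt\to0$.

Fix an open ball $\cN$ around $\vt$ and $\delta>0$. On $\Theta\setminus\cN$ the function $D+vR$ exceeds its minimum by a positive constant. Since $\pi$ has full support, for small $\eta'>0$
\[
\int_{\Theta\setminus\cN}e^{-(R-\eta')x_k}dq_k=o\Big(\int_\cN e^{-Rx_k}dq_k\Big).
\]
Lemmas~\ref{lower} and \ref{safe} give $\psi(x_k-1/k,q_k)\le(1+o(1))\,\psi(x_k-2\delta,q_k|_\cN)$. By a diagonal argument this remains true for suitable balls $\cN_k$ shrinking to $\vt$ and suitable $\delta_k\to0$. With $g_k=\psi(\cdot,q_k|_{\cN_k})$, inequality \eqref{dpl} and Lemma~\ref{ratio} yield
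\[
\E_\nu\big[\underline{\Lk}^k_1\,g_k(x_k+S_1^{u^k})\big]\le J(x_k,q_k;u^k)\le(1+o(1))\,g_k(x_k).
\]
Using Lemma~\ref{ratio} once more, we get for every $M$
\[
\limsup_k\E_\nu\big[\underline{\Lk}^k_1e^{-R(\vt)S_1^{u^k}};\,|S_1^{u^k}|\le M\big]\le1.
\]
Now $\underline{\Lk}^k_1\to\Lk_1^\vt$ in $L^2(\Pp_\nu)$, and the exponential moments are uniform in $k$. Hence $\limsup_k\E_\vt e^{-R(\vt)S_1^{u^k}}\le1$. By \eqref{mart} and Lemma~\ref{adj},
\[
\E_\vt\int_0^1e^{-R(\vt)S_t^{u^k}}|u^k_t-\hat u(\vt)|^2\,dt\to0.
\]
By the Cauchy--Schwarz inequality, $\int_0^1|u_t^k-\hat u(\vt)|\,dt\to0$ in $L^1(\Pp_\vt)$. These variables are bounded and $\Pp_*\ll\Pp_\vt$ on $\G_1$, so they also tend to zero in $L^1(\Pp_*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We work under $\Pp_*$. Put
\[
v_n=\frac{X_n}n,\qquad m_n=\E_*\Big[\int_n^{n+1}d(u_t)\,dt\,\Big|\,\G_n\Big],\qquad\zeta_n=X_{n+1}-X_n-m_n.
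\]
The $m_n$ are bounded, and the $\zeta_n$ are martingale differences with bounded conditional variances. Therefore $v_n=n^{-1}\sum_{i<n}m_i+o(1)$ a.s., and $X_t/t$ has the same limit points as $v_n$. Also
\begin{equation}\label{sa}
v_{n+1}-v_n=\frac{m_n-v_n+\zeta_n}{n+1}.
\end{equation}
By \eqref{ulln} and \eqref{eff}, Proposition~\ref{local} can be applied to $(n,X_n,e^{-nD_n}\pi,u^{(n)})$ on $\{\tau>n\}$.

\emph{Part (b).} By Lemma~\ref{lower} and L\'evy's zero-one law, on survival
\[
e^{-R_*(X_n+B)}\le\Pp_*(\tau<\infty\mid\G_n)\to0,
\]
so $X_n\to\infty$. If $v_n\to V$ and $V$ is regular, Proposition~\ref{local} gives $m_n\to\phi(V)$, and hence $V=\phi(V)$. It also gives, for all $w$ in a countable dense subset of $U$,
\[
\limsup_n\E_*\Big[\int_n^{n+1}|u_t-w|\,dt\,\Big|\,\G_n\Big]\le|w-\hat u(\vt_V)|.
\]
By the strong law for bounded martingale differences, the same bound holds for $\limsup t^{-1}\int_0^t|u_s-w|\,ds$. Let $w\to\hat u(\vt_V)$.

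\emph{Barriers.} For $\gamma>0$ and $k\ge1$ let $A_k$ be the event that $\|D_n-D\|_\infty\le\gamma$ for all $n\ge k$. Let $A_k'$ be the event that for all $n\ge k$
\[
\sup_{n\le t\le n+1}|X_t-X_n|\le\gamma n\qquad\text{and}\qquad\Big|\sum_{i=k}^n\frac{\zeta_i}{i+1}\Big|\le\gamma.
\]
By \eqref{ulln} and Doob's inequality,
\begin{equation}\label{good}
\Pp_*(A_k)\to1,\qquad\Pp_*(A_k'\mid\G_k)\ge1-\frac C{\gamma^2k},
\end{equation}
where $C$ does not depend on the strategy.

Let $v$ be regular with $\phi(v)>v$, and let $I\subset(0,\infty)$ be a non-degenerate compact interval close enough to $v$. For small $\gamma$ and large $k$, Proposition~\ref{local} shows that on $A_k$ we have $m_n\ge v_n$ whenever $k\le n<\tau$ and $v_n\in I$. We call $I$ a \emph{lower barrier}. Take $\gamma$ smaller than $\min I$ and than a quarter of the length of $I$. For large $k$ the following holds on $A_k\cap A_k'$:
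\begin{equation}\label{bar}
\begin{gathered}
\text{if }k\le j<\tau\text{ and }v_j>\max I,\\
\text{then }\tau=\infty\text{ and }v_n\ge\min I\text{ for all }n\ge j.
\end{gathered}
\end{equation}
This follows by induction on $n$ from three facts. A step starting above $I$ ends above $\max I-2\gamma$. By \eqref{sa}, consecutive steps starting in $I$ lower $v_n$ by at most $2\gamma$ in total. Finally, $v_n>\gamma$ excludes ruin during $[n,n+1]$.

If $\phi(v)<v$, the same reasoning gives \emph{upper barriers} $I$ near $v$. For these, $k\le j\le n<\tau$ and $v_j<\min I$ imply $v_n\le\max I$ on $A_k\cap A_k'$. In both cases the lower bound on $k$ depends on the strategy only through the requirement $\sup_{n\ge k}\eps_n\le\gamma$.

\emph{Part (a).} Since $\phi(0)>0$, there is a lower barrier $I$. Let $k=\lfloor\beta x\rfloor$ with a small constant $\beta>0$. By Doob's inequality, under any strategy $\inf_{t\le k}X_t\ge x/2>k\max I$ with probability $1-O(1/x)$. Now use \eqref{good} and \eqref{bar}.

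\emph{Part (c).} Suppose that $\tau=\infty$ and $\liminf v_n<\limsup v_n$. Strictly between these two numbers there is a point outside $\cV$, and hence a barrier with rational endpoints. It is crossed infinitely often in both directions. There are countably many such barriers, and for each of them $A_k\cap A_k'$ occurs for infinitely many $k$ almost surely. So this case has probability zero. The bounded sequence $v_n$ therefore converges on survival, and its limit lies in $\cV$ by (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{trap}]
Fix $v\in(v_-,v_+)$. Choose a lower barrier in $[v_-,v)$ and an upper barrier in $(v,v_+]$, and let $O\ni v$ be the open interval between them. For small $\gamma$ and large $k$, the event $\Omega(v_-,v_+)$ contains $\{\tau>k,\ v_k\in O\}\cap A_k\cap A_k'$ up to a null set.

(a) Let $A''_k$ be the event that no claim occurs in $(k-1,k]$ and $\Pp_*(A_k\mid\G_k)\ge3/4$. It depends only on $\Psi$ up to time $k$, and it has positive probability for large $k$. By \eqref{good} it suffices to show that $\{\tau>k,\ v_k\in O\}\cap A_k''$ has positive probability.

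Given $\Psi$, the process $W$ is still a Brownian motion. The continuous part of $S$ has a bounded drift and a volatility between $\sigma\underline\xi>0$ and $\sigma\overline\xi$. Its difference from any Lipschitz path starting at zero is, by Girsanov's theorem, a martingale with bounded bracket under an equivalent measure. By a time change, this difference stays uniformly small on a bounded interval with positive probability. On $[0,k-1]$ use an increasing path that exceeds $BN_k$ before the first claim. Then, given $\G_{k-1}$, use on $[k-1,k]$ the straight line that takes $X_{k-1}$ to $kv$. This proves (a).

(b) The posterior at time $n$ is proportional to $e^{-(k+n)\tilde D_n}\pi$, where $\tilde D_n=(kD+nD_n)/(k+n)$ and $\tilde D_0=D$. By \eqref{ulln}, $\sup_n\|\tilde D_n-D\|_\infty\to0$ a.s.\ as $k\to\infty$. The barrier argument thus applies to $X_n/(k+n)$, which starts at $v\in O$. The events corresponding to $A_k$ and $A_k'$ have probabilities tending to one.
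\end{proof}

\begin{proof}[Proof of Proposition~\ref{plug}]
Almost surely $u_t\to u_*$, so $X_n/n\to d_*$. Choose neighborhoods $\cN$ of $\vt^\circ$ and $U'$ of $u_*$, and $\kappa>0$, such that $\Lambda_\vt(w,R(\vt))\ge\kappa$ for $\vt\in\cN$ and $w\in U'$. A claim changes the logarithm of the posterior density by a bounded amount. By \eqref{ulln} there is thus $\gamma>0$ such that, for large $n$, the continuation $u^{(n)}$ stays in $U'$ as long as at most $\gamma n$ further claims have arrived.

Fix $\vt\in\cN$, put $r=R(\vt)$, and let $S$ belong to $u^{(n)}$. Define $\mathbb Q$ on $\G_t$ by the $\Pp_\vt$-density $\exp(-rS_t-\int_0^t\Lambda_\vt(u^{(n)}_s,r)\,ds)$. Under $\mathbb Q$ the claim intensity and the drift of $S$ are bounded, uniformly in $\vt$ and $n$. So for $t=\beta n$ with a small constant $\beta>0$, the event $A=\{N_t\le\gamma n,\ X_n+S_t\ge0\}$ has $\mathbb Q(A)\ge1/2$ for large $n$. By Lemma~\ref{lower}, the ruin probability of $u^{(n)}$ in model $\vt$ is at least
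\[
\E_\vt\big[e^{-r(X_n+S_t+B)};A\big]\ge\tfrac12e^{-r(X_n+B)+\kappa\beta n}.
\]
Integrating over $\cN$ and using \eqref{ulln}, we get
\[
\liminf_n\frac1n\log J(X_n,p_n;u^{(n)})\ge-\min(D+d_*R)+\kappa\beta.
\]
Lemma~\ref{safe} with $\cN=\emptyset$ and $\eta\downarrow0$ gives $\limsup_nn^{-1}\log\psi(X_n,p_n)\le-\min(D+d_*R)$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} N. B\"auerle and S. Grether. Extremal behavior of long-term investors with power utility. arXiv:1703.04423, 2017.

\bibitem{BL20} N. B\"auerle and G. Leimcke. Robust optimal investment and reinsurance problems with learning. Scandinavian Actuarial Journal, DOI: 10.1080/03461238.2020.1806917, 2020.

\bibitem{BL} N. B\"auerle and G. Leimcke. Bayesian optimal investment and reinsurance with dependent financial and insurance risks. arXiv:2103.05777, 2021.

\bibitem{CCC} C. Ceci, K. Colaneri and A. Cretarola. Optimal reinsurance and investment under common shock dependence between financial and actuarial markets. arXiv:2105.07524, 2021.

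\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning 66, 321--352, 2007.

\bibitem{EK} D. Easley and N.M. Kiefer. Controlling a stochastic process with unknown parameters. Econometrica 56, 1045--1064, 1988.

\bibitem{EP} I. Esponda and D. Pouzo. Berk--Nash equilibrium: A framework for modeling agents with misspecified models. Econometrica 84, 1093--1130, 2016.

\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. Machine Learning 72, 21--37, 2008.

\bibitem{GGS} J. Gaier, P. Grandits and W. Schachermayer. Asymptotic ruin probabilities and optimal investment. Annals of Applied Probability 13, 1054--1076, 2003.

\bibitem{GGOP} A. Ganesh, P. Green, N. O'Connell and S. Pitts. Bayesian network management. Queueing Systems 28, 267--282, 1998.

\bibitem{GO} A. Ganesh and N. O'Connell. A large-deviation principle for Dirichlet posteriors. Bernoulli 6, 1021--1034, 2000.

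\bibitem{HPZ} Y. Henkes, B.P.G. van Parys and B. Zwart. Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732, 2026.

\bibitem{HLS} B.M. Hill, D. Lane and W. Sudderth. A strong law for some generalized urn processes. Annals of Probability 8, 214--226, 1980.

\bibitem{HP} C. Hipp and M. Plum. Optimal investment for insurers. Insurance: Mathematics and Economics 27, 215--228, 2000.

\bibitem{HS} C. Hipp and H. Schmidli. Asymptotics of ruin probabilities for controlled risk processes in the small claims case. Scandinavian Actuarial Journal 2004(5), 321--335, 2004.

\bibitem{KKY} T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027, 2026.

\bibitem{LB} Z. Liang and E. Bayraktar. Optimal reinsurance and investment with unobservable claim size and intensity. Insurance: Mathematics and Economics 55, 156--166, 2014.

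\bibitem{Ro} M. Rothschild. A two-armed bandit theory of market pricing. Journal of Economic Theory 9, 185--202, 1974.

\bibitem{SNL} A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. Advances in Neural Information Processing Systems 27, 2014.

\bibitem{S02} H. Schmidli. On minimizing the ruin probability by investment and reinsurance. Annals of Applied Probability 12, 890--907, 2002.

\bibitem{S08} H. Schmidli. Stochastic Control in Insurance. Springer, London, 2008.

\end{thebibliography}
\end{document}
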